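# On the price of truthfulness when agents report protected groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a model of Feige and Tahan, each of $n$ agents names a group, and an allocation should give every named group its fair share. For indivisible chores with identical valuations, they approximate the anyprice share within a factor of two when the groups form a laminar family. They also give a randomized algorithm that is truthful with respect to the named groups and has ratio $O(\log n/\log\log n)$. We determine how far these guarantees can be improved under truthfulness.

The best ratio of a deterministic truthful algorithm is $\sqrt n\pm O(\log n)$. The lower bound holds for chores of equal cost. It requires truthfulness for all reports, but fairness only when the named groups are one set and its complement. Two reporting agents already force a ratio of $\Omega((n/\log n)^{1/6})$. For universally truthful algorithms, the best ratio is $\Theta(\log n/\log\log n)$ even on laminar families with two levels. For goods of equal value and large $n$, such algorithms guarantee no positive ratio on these families. Finally, in every valuation class of the model, ignoring the reports is optimal among deterministic truthful algorithms, up to a constant factor.

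## 1 Introduction

An allocation may have to be fair to departments, families or political parties, as well as to individuals. Feige and Tahan [9] model this by a list of protected groups, each entitled to a share that corresponds to its relative size. The list comes from the agents: every agent reports one group that she cares about.

When all items are alike, fairness is easy to describe. If $m$ chores of equal cost are divided among $n$ agents, then a group $G$ should receive at most $\lceil m|G|/n\rceil$ of them. This can always be achieved if every two reported groups are disjoint or nested [9]. However, an algorithm that reacts to the reports may reward false ones.

**Example 1.0.1. Using the reports.** There are four agents and two equal chores. The algorithm gives the chores to the lexicographically first pair of distinct agents that respects the share of every reported group. If each agent reports herself, it chooses agents 1 and 2. If agent 2 reports $\{1,2\}$ instead, this group may receive only one chore. The algorithm then chooses agents 1 and 3, and agent 2 gains.

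**Example 1.0.2. Ignoring the reports.** There are $n=k^2$ agents and $k$ equal chores, which go to $k$ agents fixed in advance. No false report can help. But if someone reports these $k$ agents as a group, then its share is one chore and it receives $\sqrt n$ chores.

There are many other truthful algorithms, such as serial dictatorships and weighted votes over who receives each chore. We prove that, as $n$ grows, none of the deterministic ones improves on Example 1.0.2 by more than a lower order term. Likewise, no lottery over them improves by more than a constant factor on assigning every chore to a random agent.

### 1.1 Definitions

We use the model of [9]. There is a set $\mathcal N$ of $n$ agents and a set $\mathcal M$ of $m$ items. Agent $a$ has a publicly known, additive, non-negative valuation $v_a$. It measures value if the items are *goods* and cost if they are *chores*. All chores must be allocated, whereas goods may be discarded. For an allocation $A$ and a group $G\subseteq\mathcal N$, let $w_G(A)=\sum_{a\in G}v_a(A_a)$.

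**Definition 1.1.1 (Shares [4, 9]).** For a nonempty group $G$, let $v_G$ be the additive function with $v_G(e)=\max_{a\in G}v_a(e)$ for goods and $v_G(e)=\min_{a\in G}v_a(e)$ for chores. The *proportional share* is $PS(G)=\frac{|G|}{n}v_G(\mathcal M)$. The *anyprice share* is

$$APS(G)=\begin{cases}\min_p\max\{v_G(S):p(S)\le |G|/n\}&\text{for goods,}\\ \max_p\min\{v_G(S):p(S)\ge |G|/n\}&\text{for chores,}\end{cases}$$

where $p$ ranges over non-negative item prices that sum to 1.

There are $g$ *players*, and player $i$ reports a group $G_i$, which need not contain her. Unless stated otherwise, the players are the agents and $g=n$. We call $R=(G_1,\dots,G_g)$ a *profile*. The distinct groups in it form its *reference family*.

An allocation has *ratio* $\rho$ if, for every reported group $G$, the quantity $w_G$ is at least (for goods) or at most (for chores) $\rho$ times the share of $G$. The share is $PS$ for divisible items and $APS$ for indivisible ones.

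A family is *laminar* if every two of its groups are disjoint or nested. It is *2-hierarchical* if, in addition, $G\subsetneq H$ implies $2|G|\le|H|$. It is *complementary* if it equals $\{G,\mathcal N\setminus G\}$ for some $\emptyset\neq G\neq\mathcal N$.

The valuations are:

- *uniform* if $v_a(e)=1$ for all $a$ and $e$;
- *identical* if all agents have the same valuation $v$;
- *scaled* if $v_a(\mathcal M)$ is the same for all agents;
- *dichotomous* if every $v_a(e)$ is 0 or 1;
- a *restricted assignment* if every $v_a(e)$ is 0 or $v(e)$, for some common $v$.

As in [9], the last two classes are considered only for goods.

**Definition 1.1.2 (Truthfulness).** A deterministic algorithm $\mathcal A$ for chores is *truthful* if for every profile $R$, player $i$ and group $G'$,

$$w_{G_i}(\mathcal A(R))\le w_{G_i}(\mathcal A(G',R_{-i})).$$

For goods the inequality is reversed. A randomized algorithm is *universally truthful* if it is a distribution over deterministic truthful algorithms. It is *truthful in expectation* if the inequality holds for expected values.

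An algorithm is *oblivious* if it does not look at the profile. Oblivious algorithms are universally truthful.

### 1.2 Our results

Our lower bounds assume nothing about running time, efficiency or symmetry between players. Except in Theorem 2.3.2, truthfulness is required on all profiles, as in [9], even when the ratio is required only on some of them.

The main result concerns deterministic algorithms for indivisible chores. Theorem 2.2.1 shows that, for $n\ge5$, every truthful algorithm has ratio at least

$$\lfloor\sqrt n\rfloor-48\ln(2n),$$

even for uniform valuations and complementary families. Without incentives, these instances admit ratio 1. The bound is tight up to its second term, because round robin has ratio at most $\sqrt n+1$ for identical valuations and arbitrary families (Proposition 2.2.1).

This lower bound uses many players. Theorem 2.2.2 shows, by a different argument, that two players already force a ratio of $\Omega((n/\log n)^{1/6})$ in the same setting.

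Theorem 2.3.1 concerns universally truthful algorithms and uniform valuations. For every such algorithm there is a 2-hierarchical family with two levels on which, with probability $1-o(1)$:

- for chores, some group receives $\Omega(\log n/\log\log n)$ times its share;
- for goods, some group with a positive share receives nothing.

Thus the randomized algorithm of [9, Theorem 2.5.1] is optimal up to a constant factor even on laminar families. For indivisible goods on laminar families, the bound of $6/n$ in [9, Claim 2.4.1] improves to 0, and uniform valuations suffice in place of dichotomous ones. Theorem 2.3.1 remains true if players may only make reports that keep the family laminar. In that model we also prove a deterministic bound of $\Omega(\sqrt{n/\log n})$ for chores (Theorem 2.3.2).

Truthfulness in expectation avoids these losses (Proposition 2.3.1). Table 1 compares the notions.

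| Incentive requirement | Uniform chores | Identical chores | Uniform goods |
|---|---|---|---|
| None [9] | $1$ | $\le 2$ | $1$ |
| Truthful in expectation | $1$ | $\le 2$ | $1$ |
| Universally truthful | $\Theta\left(\frac{\log n}{\log\log n}\right)$ | $\Theta\left(\frac{\log n}{\log\log n}\right)$ | $0$ |
| Deterministic truthful | $\sqrt n\pm O(\log n)$ | $\sqrt n\pm O(\log n)$ | $0$ |

*Table 1: Best ratios for indivisible items and laminar families, for large $n$ and $g=n$. A randomized algorithm must attain the ratio with probability at least $1/2$.*

Sections 2.4 and 2.5 treat the remaining valuation classes. The new entries are $\Theta(1/\sqrt n)$ for divisible goods with scaled valuations, and $\Theta(n)$ for indivisible chores with scaled or general valuations. The first also corrects a bound stated in [9]. The outcome is Table 2, in which every entry is attained by an oblivious algorithm.

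| Valuations | Divisible goods | Indivisible goods | Divisible chores | Indivisible chores |
|---|---|---|---|---|
| Uniform, identical | $1$ | $0$ | $1$ | $\sqrt n\pm O(\log n)$ |
| Scaled | $\Theta(1/\sqrt n)$ | $0$ | $\Theta(n)$ | $\Theta(n)$ |
| Dichotomous, restricted assignment | $\Theta(1/n)$ | $0$ | n/a | n/a |
| General | $\Theta(1/n)$ | $0$ | $\Theta(n)$ | $\Theta(n)$ |

*Table 2: Best ratios of deterministic truthful algorithms, for large $n$ and $g=n$. Each entry holds both for laminar families and for arbitrary families. The entries $1$ and $\Theta(1/n)$, and the lower bound for divisible chores, are from [9].*

### 1.3 Related work

**Truthful item allocation.** The closest work is [9], which introduced truthfulness with respect to group reporting. Its impossibility result uses agents who value almost nothing. A player adds them to her group, which raises its entitlement without diverting much to them. We adapt this argument in Section 2.4. It does not apply to identical valuations, where the equal fractional split is both truthful and exactly fair. We know of no earlier lower bound for truthful group reporting with identical valuations, beyond those that hold without incentives.

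A larger literature studies agents who misreport valuations and care about their own bundles. See [2, 5] for goods and [3, 12] for chores. Here the valuations are public.

**Approval voting.** With uniform valuations, our problem is a party-approval election. Agents are parties, items are seats, and a player approves her group (for goods) or its complement (for chores). Peters [15] proved that proportionality conflicts with strategyproofness in committee elections. Delemazure et al. [8] proved such a conflict for anonymous party-approval rules. Their axioms protect large sets of voters who agree with each other. Our requirement protects each single voter according to the size of her ballot, and we ask how well it can be approximated. Guarantees that depend on ballot size are also studied by Halpern, Procaccia and Suksompong [11].

**Techniques.** We study the set of outcomes available to one player, following the option set method of Barberà and Peleg [6]. Changing reports one player at a time is standard; see for example [8]. The principle that a typical member of a large independent population has little influence appears in Mailath and Postlewaite [14] and in Al-Najjar and Smorodinsky [1]. We use truthfulness and integrality to turn a statement of this kind about averages into one about all the reports of a player, at a fixed profile of the others.

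### 1.4 Notation and terminology

- Agents are denoted by $a$, players by $i$, and items by $e$.
- $(G,R_{-i})$ is the profile $R$ with the report of player $i$ replaced by $G$.
- For uniform indivisible items, an allocation is summarized by its *load vector* $x\in\mathbb Z_{\ge0}^{\mathcal N}$, where $x_a$ is the number of items of agent $a$. We write $x(G)=\sum_{a\in G}x_a$ and $\operatorname{supp}(x)=\{a:x_a>0\}$. Note that $|\operatorname{supp}(x)|\le m$.
- For a deterministic algorithm, the *menu* of player $i$ at $R_{-i}$ is the set of load vectors obtained at $(G,R_{-i})$, as $G$ ranges over all groups.

## 2 Detailed results and their proofs

### 2.1 Preliminaries

It is convenient to allow the empty report, which carries no fairness requirement. A truthful algorithm extends to it by treating $\emptyset$ as $\mathcal N$. The extension is truthful, because it creates no new deviations and a player with an empty group is indifferent. The profiles on which we exhibit unfairness contain only nonempty groups.

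**Fact 2.1.1 ([4]; see [9, Section 2.1]).** For chores, $APS(G)\ge PS(G)$ and $APS(G)\ge\max_e v_G(e)$.

**Fact 2.1.2.** For uniform valuations, $APS(G)=\lceil m|G|/n\rceil$ for chores and $APS(G)=\lfloor m|G|/n\rfloor$ for goods.

*Proof.* Equal prices give one inequality. For the other, take the stated number of most expensive chores, or of cheapest goods. ∎

We also need two standard probabilistic estimates.

**Fact 2.1.3.** Let $t_1,\dots,t_K$ be binomial random variables, not necessarily independent, each with mean $\mu\ge\ln(2K)$. Then $\mathbb E\max_k|t_k-\mu|\le2\sqrt{\mu\ln(2K)}$.

*Proof.* For $|\lambda|\le1$ we have $\mathbb Ee^{\lambda(t_k-\mu)}\le e^{\mu(e^\lambda-1-\lambda)}\le e^{\mu\lambda^2}$. For $0<\lambda\le 1$, Jensen's inequality gives $\exp(\lambda\,\mathbb E\max_k|t_k-\mu|)\le2Ke^{\mu\lambda^2}$. Take $\lambda=\sqrt{\ln(2K)/\mu}$. ∎

**Fact 2.1.4.** Let $z$ be a nonzero integer vector, and let $S=\sum_a\varepsilon_az_a$, where the $\varepsilon_a$ are independent uniform signs. Then

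$$\mathbb E|S|\ge\sqrt{\|z\|_1/3}\qquad\text{and}\qquad\Pr\left[S<-\sqrt{\|z\|_1/2}\right]\ge\frac1{24}.$$

*Proof.* We have $\mathbb ES^2=\|z\|_2^2$ and $\mathbb ES^4\le3\|z\|_2^4$. Hölder's inequality gives $\mathbb E|S|\ge\|z\|_2/\sqrt3$. The Paley–Zygmund inequality gives $\Pr[S^2>\|z\|_2^2/2]\ge1/12$, and $S$ is symmetric. Finally, $\|z\|_2^2\ge\|z\|_1$ because $z$ is integral. ∎

The next observation restates truthfulness in terms of menus.

**Observation 2.1.1.** Consider a deterministic truthful algorithm for uniform chores. If a player with menu $\mathcal U$ reports $G$, then $G$ receives $\min_{x\in\mathcal U}x(G)$ chores.

For truthful algorithms, complementary families turn out to be the hardest ones.

**Lemma 2.1.1.** Let $\mathcal A$ be a deterministic truthful algorithm for chores with identical valuations, and let $g\ge2$. Suppose that player $i$ reports $G$ in a profile $R$. Let $R^*$ be the profile in which $i$ reports $G$ and every other player reports $\mathcal N\setminus G$. Then $w_G(\mathcal A(R))\le w_G(\mathcal A(R^*))$.

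*Proof.* Change the other reports to $\mathcal N\setminus G$ one at a time. At each step, apply truthfulness to the player who changes, with $\mathcal N\setminus G$ as her true group. It shows that the cost of $\mathcal N\setminus G$ does not increase. The costs of $G$ and $\mathcal N\setminus G$ always sum to $v(\mathcal M)$, so the cost of $G$ does not decrease. ∎

### 2.2 Indivisible Items: Deterministic Algorithms

**Theorem 2.2.1.** Let $n\ge2$, $g\ge2\ln(2n)$ and $1\le m\le\sqrt n$. For every deterministic truthful algorithm for $m$ uniform chores, there is a profile with a complementary family in which a group with anyprice share 1 receives at least

$$m-\frac{48\,m^2\ln(2n)}{g}$$

chores. In particular, for $g=n\ge5$ the ratio is at least $\lfloor\sqrt n\rfloor-48\ln(2n)$.

*Proof.* We first find a menu that is of little use to a random group. We then show that all vectors in this menu are close to each other.

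**Finding the menu.** Let $G_1,\dots,G_g$ be independent uniformly random subsets of $\mathcal N$, and let $x$ be the resulting load vector. Let $t_a$ be the number of players whose group contains agent $a$. It is binomial with mean $g/2$. Whatever $x$ is,

$$\frac1g\sum_{i=1}^gx(G_i)=\frac1g\sum_ax_at_a\ge\frac m2-\frac mg\max_a\left|t_a-\frac g2\right|.$$

By Fact 2.1.3, the expectation of the left side is at least $m/2-\delta$, where $\delta=m\sqrt{2\ln(2n)/g}$. Hence $\mathbb E[x(G_i)]\ge m/2-\delta$ for some player $i$. We can fix $R_{-i}$ so that the same bound holds conditionally on it. The group $G_i$ remains uniformly random. If $\mathcal U$ is the menu of $i$ at $R_{-i}$, Observation 2.1.1 gives

$$\mathbb E_G\left[\min_{x\in\mathcal U}x(G)\right]\ge\frac m2-\delta.\tag{1}$$

**Bounding its diameter.** Take distinct $x,x'\in\mathcal U$ and let $z=x-x'$. Put $\varepsilon_a=1$ if $a\in G$ and $\varepsilon_a=-1$ otherwise, and let $S=\sum_a\varepsilon_az_a$. Since $\sum_az_a=0$, we have $x(G)-x'(G)=S/2$. Therefore

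$$\mathbb E_G\min\{x(G),x'(G)\}=\mathbb E_G\left[\frac{x(G)+x'(G)}2-\frac{|S|}4\right]\le\frac m2-\frac14\sqrt{\frac{\|z\|_1}3},$$

by Fact 2.1.4. Comparing with (1), we obtain

$$\|x-x'\|_1\le48\delta^2\qquad\text{for all }x,x'\in\mathcal U.\tag{2}$$

**Choosing the group.** Fix $x\in\mathcal U$ and let $B=\operatorname{supp}(x)$. Since $1\le|B|\le m\le\sqrt n$, we have $B\ne\mathcal N$ and $APS(B)=1$. Let $x'\in\mathcal U$ be the load vector when player $i$ reports $B$. The vector $x$ vanishes outside $B$, and $x$ and $x'$ have the same sum. Thus, by (2),

$$x'(\mathcal N\setminus B)\le\tfrac12\|x-x'\|_1\le24\delta^2=\frac{48m^2\ln(2n)}g.$$

So $B$ receives at least the claimed number of chores. By Lemma 2.1.1, this remains true when all other players report $\mathcal N\setminus B$. For the last statement, take $m=\lfloor\sqrt n\rfloor$. ∎

**Remark.** The theorem gives ratio $(1-o(1))\sqrt n$ as soon as $g=\omega(\sqrt n\log n)$.

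**Proposition 2.2.1.** For chores with identical valuations, there is a deterministic oblivious algorithm that gives every nonempty group a cost of at most $(\sqrt n+1)APS(G)$.

*Proof.* Deal the chores to the agents in a fixed cyclic order, from the most costly to the least costly. Let $V=v(\mathcal M)$ and $v_{\max}=\max_ev(e)$, and consider a group $G$ of size $s$.

A chore dealt after the first round costs at most the average of the $n$ chores in the preceding round. So after the first round each agent receives cost at most $V/n$, and $G$ receives at most $PS(G)\le APS(G)$. In the first round, by Fact 2.1.1, $G$ receives at most

$$\min\{sv_{\max},V\}\le\min\{s,n/s\}\cdot APS(G)\le\sqrt n\cdot APS(G).\qquad∎$$

The proof of Theorem 2.2.1 relies on the reports of many players averaging out. For two players we use a different property: if a group is forced to take many chores, then a small set of agents certifies this.

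**Theorem 2.2.2.** Let $n$ be sufficiently large, let $g\ge2$, and let $m=\lfloor(n/(30\ln n))^{1/3}\rfloor$. Every deterministic truthful algorithm for $m$ uniform chores has ratio greater than $\sqrt m/2=\Omega((n/\log n)^{1/6})$ on some profile with a complementary family.

*Proof.* Let $\rho=\sqrt m/2$, and suppose that the algorithm has ratio $\rho$ on all complementary families. By Lemma 2.1.1 and Fact 2.1.2,

$$\text{in every profile, a reported group of size at most }n/m\text{ receives at most }\rho\text{ chores.}\tag{3}$$

Fix the reports of all players other than 1 and 2. For $Z\subseteq\mathcal N$, let $\mathcal U_1(Z)$ be the menu of player 1 when player 2 reports $\mathcal N\setminus Z$. Define $\mathcal U_2(Z)$ symmetrically. Call a group $G$ *heavy* for a menu $\mathcal U$ if $x(G)\ge m/2$ for every $x\in\mathcal U$.

**Claim 2.2.1.** For every $G\subseteq\mathcal N$ there is a set $Z$ with $|Z|\le m$ such that $G$ is heavy for $\mathcal U_1(Z)$, or $\mathcal N\setminus G$ is heavy for $\mathcal U_2(Z)$.

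*Proof.* Let $x$ be the load vector when players 1 and 2 report $G$ and $\mathcal N\setminus G$. One of these groups receives at least $m/2$ chores. The two cases are symmetric, so assume $x(G)\ge m/2$, and let $Z=G\cap\operatorname{supp}(x)$.

Let $x'$ be the load vector when the two players report $G$ and $\mathcal N\setminus Z$. Truthfulness for player 2, with true group $\mathcal N\setminus Z$, gives $x'(\mathcal N\setminus Z)\le x(\mathcal N\setminus Z)$. Hence

$$x'(G)\ge x'(Z)\ge x(Z)=x(G)\ge m/2.$$

By Observation 2.1.1, $x'$ minimizes the load of $G$ over $\mathcal U_1(Z)$. So $G$ is heavy for this menu. ∎

**Claim 2.2.2.** Let $T=\lfloor n/m^2\rfloor$. For every fixed menu $\mathcal U$ of either player, a uniformly random group is heavy for $\mathcal U$ with probability at most $e^{-T/24}$.

*Proof.* We construct $T$ nearly disjoint vectors in $\mathcal U$. Set $B_0=\emptyset$. For $t=1,\dots,T$, let $x^t\in\mathcal U$ be the load vector when the player reports $B_{t-1}$, and set $B_t=B_{t-1}\cup\operatorname{supp}(x^t)$. Since $|B_{t-1}|\le Tm\le n/m$, property (3) gives $x^t(B_{t-1})\le\rho$.

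Let $z^t$ be $x^t$ with its entries in $B_{t-1}$ replaced by zero. The vectors $z^t$ have disjoint supports, and $m_t:=\|z^t\|_1\ge m-\rho\ge m/2$.

Now draw $G$, define the signs $\varepsilon_a$ as before, and let $S_t=\sum_a\varepsilon_az^t_a$. Then

$$x^t(G)\le(m-m_t)+\frac{m_t+S_t}2\le\frac m2+\frac{\rho+S_t}2.$$

So $G$ is not heavy if $S_t<-\rho$ for some $t$. Since $\sqrt{m_t/2}\ge\rho$, each of these events has probability at least $1/24$ by Fact 2.1.4. They are independent, because the supports are disjoint. ∎

There are at most $(n+1)^m$ sets $Z$ with $|Z|\le m$. If $G$ is uniformly random, then so is its complement. The two claims and a union bound give

$$1\le2(n+1)^me^{-T/24}.$$

But $T\ge30m\ln n-1$, so the right side is at most $2e^{1/24}\left((n+1)/n^{5/4}\right)^m$. This is less than 1 for large $n$, a contradiction. ∎

### 2.3 Indivisible Items: Randomized Algorithms

**Theorem 2.3.1.** Let $g=n$ be sufficiently large, and let there be $m=2\lfloor n^{1/7}\rfloor$ uniform indivisible items. For every universally truthful algorithm there is a profile, whose family is 2-hierarchical and has two levels, on which the following holds with probability $1-o(1)$.

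- If the items are chores, some reported group $G$ receives at least $\frac{\ln n}{100\ln\ln n}\cdot APS(G)$ chores.
- If the items are goods, some reported group $G$ with $APS(G)\ge1$ receives no good.

The $o(1)$ term depends only on $n$.

The proof uses two lemmas. For the first, fix a deterministic truthful algorithm for $m$ uniform goods or chores, and a partition of $\mathcal N$ into nonempty *blocks* $B_1,\dots,B_K$. Let $y_k(R)$ be the number of items that $B_k$ receives at profile $R$, and define

$$\Delta_i(R)=\sum_{k=1}^K\left|y_k(R)-y_k(B_k,R_{-i})\right|.$$

By truthfulness, reporting $B_k$ is the best that player $i$ can do for $B_k$. Thus if $\Delta_i(R)=0$, no report of hers makes any block better off than it is at $R$.

**Lemma 2.3.1.** Let $I$ be a set of $h\ge K\ln(2K)$ players who report independent uniformly random blocks, and fix the other reports. If $i$ is an independent uniformly random member of $I$, then

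$$\mathbb E\,\Delta_i(R)\le2m\sqrt{K\ln(2K)/h}.$$

*Proof.* By truthfulness, the differences $y_k(R)-y_k(B_k,R_{-i})$ are always non-negative for chores and always non-positive for goods. So the absolute value can be moved outside both the sum and the expectation.

For each fixed $i\in I$, independence of the reports gives

$$\mathbb E\,y_k(B_k,R_{-i})=K\cdot\mathbb E\left[y_k(R)\mathbf 1_{G_i=B_k}\right].$$

Let $t_k$ be the number of players in $I$ who report $B_k$. It is binomial with mean $\mu=h/K$. Averaging over $i$ and using $\sum_ky_k(R)\le m$, we get

$$\mathbb E\,\Delta_i(R)=\left|\mathbb E\sum_ky_k(R)\left(1-\frac{t_k}\mu\right)\right|\le\frac m\mu\,\mathbb E\max_k|t_k-\mu|.$$

Now apply Fact 2.1.3. ∎

The second lemma is a weighted form of the usual estimates for balls and bins.

**Lemma 2.3.2.** Let $y_1,\dots,y_K$ be non-negative integers. Place each index $k$ independently in one of $q$ bins, uniformly at random, where it contributes load $y_k$. Let $r=\lfloor\ln q/(3\ln\ln q)\rfloor$. As $q\to\infty$, uniformly in $K$ and $y$:

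1. If $\sum_ky_k=2q$, then with probability $1-o(1)$ some bin has load at least $r$.
2. If $\sum_ky_k\le2q$, then with probability $1-o(1)$ some bin has load 0.

*Proof.* Call $k$ a ball if $y_k>0$. We reveal the contents of the bins one at a time. At each stage, the remaining balls are independent and uniform over the remaining bins.

For the first part, we may assume that every $y_k<r$, so there are at least $2q/r$ balls. Reveal $L=\lfloor q/r^2\rfloor$ bins. As long as no revealed bin has $r$ or more balls, at least $s=\lceil q/r\rceil$ balls remain. Each enters the next bin with probability at least $1/q$. That bin therefore gets at least $r$ balls with probability at least

$$\binom sr q^{-r}\left(1-\frac1q\right)^{s-r}\ge\frac14\left(\frac s{rq}\right)^r\ge\frac14r^{-2r}\ge\frac14q^{-2/3}.$$

The last step uses $r^{2r}\le(\ln q)^{2r}\le q^{2/3}$. The probability that all $L$ bins fail is at most $\exp(-Lq^{-2/3}/4)=o(1)$.

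For the second part, there are at most $2q$ balls. Reveal $\lfloor q/2\rfloor$ bins. Given the earlier ones, each is empty with probability at least $(1-2/q)^{2q}\ge e^{-5}$, for large $q$. The probability that none is empty is $o(1)$. ∎

*Proof of Theorem 2.3.1.* Let $q=\lfloor n^{1/7}\rfloor$, so that $m=2q$. Partition $\mathcal N$ into $K=q^2$ blocks whose sizes differ by at most one. Draw three independent objects:

- a profile $R^0$ in which all players report independent uniformly random blocks;
- a uniformly random sequence $i_1,\dots,i_q$ of distinct players;
- a placement of the blocks in $q$ bins, independently and uniformly.

Let $P_j$ be the union of the blocks in bin $j$. For $j=1,\dots,q$, obtain $R^j$ from $R^{j-1}$ by changing the report of $i_j$ to $P_j$. The hard profile is $R^q$, and its distribution does not depend on the algorithm.

**The family.** The number of blocks in a bin is binomial with mean $q$. By the Chernoff bound, with probability $1-o(1)$ every bin has between $2q/3$ and $3q/2$ blocks. Call such a draw *regular*. For large $n$, a regular draw gives a 2-hierarchical family with two levels, and $n/(2q)\le|P_j|\le2n/q$ for all $j$. Hence $APS(P_j)\le4$ for chores, and $APS(P_j)\ge1$ for goods.

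**The new reports help no block.** Fix a deterministic truthful algorithm. Condition on the placement and on $i_1,\dots,i_{j-1}$. In $R^{j-1}$, the other $n-j+1\ge n/2$ players report independent uniform blocks, and $i_j$ is uniform among these players. Since $\Delta$ is a non-negative integer, Lemma 2.3.1 gives

$$\Pr\left[\Delta_{i_j}(R^{j-1})\ne0\right]\le4q^2\sqrt{2\ln(2q^2)/n}.$$

The sum over $j$ is $O(n^{-1/14}\sqrt{\log n})$. So with probability $1-o(1)$, none of the $q$ changes makes any block better off. In that case, for all $k$,

$$y_k(R^q)\ge y_k(R^0)\ \text{ for chores},\qquad y_k(R^q)\le y_k(R^0)\ \text{ for goods}.\tag{4}$$

**Some group is treated badly.** The vector $y(R^0)$ is independent of the placement, so Lemma 2.3.2 applies to it. Together with (4), it shows that with probability $1-o(1)$ some $P_j$ receives at least $r$ chores, or no good, at $R^q$. For chores and a regular draw, the ratio is at least

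$$\frac r4\ge(1-o(1))\frac{\ln n}{84\ln\ln n}.$$

All error terms are independent of the algorithm. For a distribution over truthful algorithms, the draw is therefore regular and the stated failure occurs with probability $1-o(1)$, over both the draw and the algorithm. By averaging, some fixed regular draw has this failure probability. ∎

One might hope to escape the lower bounds by forbidding reports that cross other groups. This does not remove the obstacle.

**Theorem 2.3.2.** Suppose that algorithms are defined only on profiles with laminar families, and that truthfulness is required only between such profiles. Then Theorem 2.3.1 still holds. Moreover, for $g=n$, every deterministic truthful algorithm for uniform chores has ratio $\Omega(\sqrt{n/\log n})$.

*Proof.* Every profile used in the proof of Theorem 2.3.1, including those in its applications of Lemma 2.3.1, consists of blocks and pairwise disjoint unions of blocks. It is therefore laminar, also after replacing $\emptyset$ by $\mathcal N$.

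For the second statement, take $m=\lfloor\sqrt{n/(16\ln(2n))}\rfloor$ chores and $K=m^2$ blocks whose sizes differ by at most one. Lemma 2.3.1 with $h=n$ gives a profile $R$ of blocks and a player $i$ with $\Delta_i(R)\le m/2$. Put $\ell_k=y_k(B_k,R_{-i})$. Then $\ell_k\le y_k(R)$, and $m/2\le\sum_k\ell_k\le m$.

Let $P$ be the union of the blocks with $\ell_k>0$, and let $i$ report $P$. The family stays laminar. By truthfulness, each $B_k$ receives at least $\ell_k$ chores, so $P$ receives at least $m/2$. On the other hand, $|P|\le m\lceil n/m^2\rceil\le2n/m$, so $APS(P)\le2$. The ratio is at least $m/4$. ∎

These bounds do not extend to truthfulness in expectation. The following algorithm is Madow's systematic sampling [13]. Its ratios are those obtained without incentives in [9].

**Proposition 2.3.1.** For indivisible items with identical valuations, there is an algorithm that is truthful in expectation and, on laminar families, always attains ratio 2 for chores, and ratio 1 for uniform goods or chores.

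*Proof.* If the family is laminar, order the agents so that every reported group is consecutive. Otherwise use any order. Items of value zero may be assigned arbitrarily, so assume there are none.

Divide a circle of length $v(\mathcal M)$ into $n$ equal half-open arcs, assigned to the agents in this order. Lay the items consecutively around the circle as arcs of lengths $v(e)$, starting at a uniformly random point. Give each item to the agent whose arc contains its starting point.

Each item goes to each agent with probability $1/n$, whatever the profile. Hence the algorithm is truthful in expectation.

In the laminar case, a reported group $G$ owns an arc of length $PS(G)$. All its items except possibly the last lie inside this arc. For chores, its cost is thus at most $PS(G)+\max_ev(e)\le2APS(G)$. For uniform items the starting points are at unit distances, so $G$ receives $\lfloor PS(G)\rfloor$ or $\lceil PS(G)\rceil$ items. Fact 2.1.2 completes the proof. ∎

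### 2.4 Divisible Goods

**Theorem 2.4.1.** For divisible goods with scaled valuations and $g=n\ge2$:

1. A deterministic oblivious algorithm gives every nonempty group $G$ at least $PS(G)/\sqrt{|G|}$.
2. On arbitrary families, no algorithm guarantees a ratio above $4\sqrt{2/n}$.
3. On laminar families, no deterministic truthful algorithm guarantees a ratio above $4\sqrt{2/n}$.

The algorithm divides each good in proportion to the agents' values. Gkatzelis, Psomas and Tan [10] showed that this rule attains a $1/(2\sqrt n)$ fraction of the optimal welfare, which is the case $G=\mathcal N$. That order of magnitude matches the price of proportionality [7].

*Proof.* Normalize $v_a(\mathcal M)=1$. Let $s_e=\sum_av_a(e)$, and discard goods with $s_e=0$. Give agent $a$ a fraction $v_a(e)/s_e$ of good $e$. Then $w_G=\sum_{a\in G}\sum_ev_a(e)^2/s_e$.

Since $\sum_es_e=n$, the Cauchy–Schwarz inequality gives $\sum_eu(e)^2/s_e\ge u(\mathcal M)^2/n$ for every additive $u$. Applying it to each $v_a$ with $a\in G$ gives $w_G\ge|G|/n$. Applying it to $v_G$, and using $\sum_{a\in G}v_a(e)^2\ge v_G(e)^2$, gives $w_G\ge v_G(\mathcal M)^2/n$. The geometric mean of the two bounds is $PS(G)/\sqrt{|G|}$. This proves the first part.

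For the other parts, let $k=\lfloor\sqrt{n/2}\rfloor$, and take goods $e_0,\dots,e_k$. Form disjoint teams $S_1,\dots,S_k$ of $k$ agents each. The $j$th member of every team values only $e_j$, at 1. The set $F$ of remaining agents has size at least $n/2$, and its members value only $e_0$, at 1.

We have $PS(S_t\cup F)\ge(k+1)/2$ for every $t$. In every allocation, $w_F\le1$ and $\sum_tw_{S_t}\le k$, so some team has $w_{S_t}\le1$. On the family $\{S_t\cup F:1\le t\le k\}$, the ratio is therefore at most $4/(k+1)\le4\sqrt{2/n}$. This proves the second part.

For the third part, we follow the manipulation in [9, Claim 2.4.1]. Let player $t$ report $S_t$ for $t\le k$, and let the others report $\mathcal N$. Choose $t$ with $w_{S_t}\le1$, and change her report to $S_t\cup F$. The family remains laminar. By truthfulness $S_t$ still receives at most 1, so $S_t\cup F$ receives at most 2. ∎

**Remark.** The first part contradicts the bound $O(1/n)$ stated for scaled valuations and general families in Theorem 2.2.2 of the April 2022 version of [9]. In the two-item example given there, agent $n$ belongs to every reported group. Giving her both items gives each group welfare 1, which exceeds its proportional share when $n\ge4$. The correct order is $1/\sqrt n$. The bound stated there for dichotomous valuations is not affected.

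### 2.5 Chores with Different Valuations

The remaining case needs only a small step beyond [9]. It raises their bound for indivisible chores from $\Omega(\sqrt n)$ to $\Omega(n)$.

**Proposition 2.5.1.** For divisible or indivisible chores, a deterministic oblivious algorithm has ratio $n$. For $n\ge4$, no algorithm has ratio below $n/3$, even for scaled valuations and laminar families.

*Proof.* Give each chore to an agent whose cost for it is smallest. Then $w_G\le v_G(\mathcal M)\le n\,PS(G)\le n\,APS(G)$.

For the lower bound, consider the instance in the proof of [9, Claim 2.5.3]. There are two divisible chores, and $\eta=1/(2n)$. The costs are $(\eta,1-\eta)$ for agent 1, $(1-\eta,\eta)$ for agent 2, and $(1/2,1/2)$ for all others. The groups are $\mathcal N$ and $\{1,2\}$. It is shown there that every fractional allocation has ratio at least $n/3$.

Cut each chore into $n$ equal indivisible pieces. Both groups value each of the $2n$ pieces at $\eta/n$. The calculation of Fact 2.1.2 gives $APS(G)=2|G|\eta/n=PS(G)$ for both. An allocation of the pieces is a fractional allocation of the original chores, so the same bound applies. ∎

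**Corollary 2.5.1.** For large $n$ and $g=n$, the best ratios of deterministic truthful algorithms are those in Table 2, both for laminar and for arbitrary families. In each case, a deterministic oblivious algorithm is optimal up to a constant factor.

*Proof.* For divisible items with identical valuations, the equal split has ratio 1, and the group $\mathcal N$ rules out anything better.

For divisible goods in general, the equal split gives $w_G\ge v_G(\mathcal M)/n\ge PS(G)/n$. The matching bound for dichotomous valuations is [9, Claim 2.4.1]. It also follows from the proof of part 3 of Theorem 2.4.1, with $k=\lfloor n/2\rfloor$ and each team replaced by one agent who values all of $e_1,\dots,e_k$ at 1. Scaled valuations are covered by Theorem 2.4.1.

Uniform valuations belong to every class, so Theorem 2.3.1 gives ratio 0 for indivisible goods. The remaining entries follow from Theorem 2.2.1 and Propositions 2.2.1 and 2.5.1. ∎

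## 3 Discussion, open questions, possible extensions

The constant ratios in [9] for indivisible items rely on the laminar structure of the reference family. For identical chores and uniform goods, our results show that a deterministic or universally truthful algorithm cannot turn this structure into an asymptotically better worst-case ratio. An algorithm that is only truthful in expectation can. So if groups are chosen by strategic agents, these guarantees depend on the reports being collected before the lottery is drawn.

Two of our bounds are not known to be tight. With two players and uniform chores, the best deterministic ratio lies between $\Omega((n/\log n)^{1/6})$ and $\sqrt n+1$. It would be interesting to know whether a constant number of players already forces $\Omega(\sqrt n)$. When only laminar profiles are allowed, a factor of order $\sqrt{\log n}$ separates Theorem 2.3.2 from round robin.

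Our proofs let a player report groups that do not contain her, as the model permits. One could instead require each player to choose among the groups that contain her in a hierarchy fixed in advance. For identical chores, an algorithm can then protect the entire hierarchy obliviously, with ratio 2 [9]. It remains open which intermediate restrictions on the reports allow a deterministic truthful algorithm with a constant ratio.
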